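# Online Conformal Prediction: The price of smoothness across coverage levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested online conformal methods report prediction sets at many coverage levels at once. Ochoa Rivera and Tewari observed that exponentiated gradient (EG) on the gaps between thresholds produces smoother bands than projected gradient (PG). We determine how much smoothness is compatible with calibration. We consider $K$ equally spaced levels and $T$ rounds, and measure roughness by the root-mean-square second derivative of the thresholds across levels. For bounded scores with Lipschitz conditional densities, every nested method with roughness at most $b\ge1$ has cumulative coverage error of order at least $\min\{K/b,(T/b)^{1/3}\}$. When the densities are also bounded below and $b$ exceeds a constant, this rate is attained under arbitrary drift, up to an additive $\log^2(KT)$. In particular, bounded roughness on a fine grid forces a calibration error of order $T^{-2/3}$. For smooth, nearly uniform densities and a range of small step sizes, EG attains the lower bound up to a constant. For uniform scores, small steps and long horizons, it attains the optimal constant: error times roughness is asymptotically $K/2$. For PG this product is larger by the factor $\sqrt{(K+2)/3}$.

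## 1 Introduction

Online conformal prediction adjusts a threshold after each observation so that the frequency of errors approaches a target. With bounded scores and one target, a gradient update achieves calibration error $O(1/T)$ on every data sequence [1, 7].

A fan chart shows many targets together, so its thresholds must be ordered. Ochoa Rivera and Tewari [12] obtain ordered thresholds in two ways: EG on the gaps between thresholds, and PG on the thresholds themselves. They bound the error with which both methods track the true quantiles. The calibration error implied by these bounds is of order $T^{-1/4}$ at best.

They also report an advantage of EG that the bounds do not capture. Its bands vary more smoothly from level to level, which makes the chart easier to read. In the same experiments, unconstrained trackers calibrate faster. This raises the question of whether another method could be as smooth as EG and much better calibrated.

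There is an obstruction. By chance, some bands receive more scores than their neighbours. To undo the imbalance, a method must make neighbouring bands unequal in width. This paper quantifies the obstruction and identifies regimes in which EG pays no more than is necessary.

**Contributions.** All results concern bounded scores, equally spaced levels and root-mean-square errors.

- We prove a lower bound on coverage error in terms of roughness. It holds for every nested method on every score process with Lipschitz conditional densities (Theorem 4.1).
- We show that EG attains this bound for smooth, nearly uniform densities and suitable small steps. For uniform scores we find exact asymptotics. On a fine grid, the calibration error is $(2\pi\gamma)^{-1/4}T^{-3/4}$ to first order, where $\gamma$ is the normalized step size (Theorem 4.2 and Corollary 4.3).
- For uniform scores, small steps and long horizons, we show that PG misses the optimal product of error and roughness by the factor $\sqrt{(K+2)/3}$ (Theorem 4.4).
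- For Lipschitz densities bounded below, and roughness budgets above a constant, we match the lower bound under arbitrary drift, up to an additive $\log^2(KT)$ (Theorem 4.5).

## 2 Related Work

Adaptive conformal inference [7] and the quantile tracker [1] treat one level. Ding, Gibbs and Tibshirani [2] introduced MultiQT, which uses a lazy isotonic projection to calibrate several ordered thresholds against an adversary. They also showed that ordinary projected gradient can fail to calibrate. Liu, Dobriban and Orabona [11] extended the lazy construction to general online learners and improved its dependence on the number of levels. These guarantees allow ties and do not control smoothness across levels. EG on the increments of a monotone sequence was used earlier for online isotonic regression [9].

The closest lower bounds are those of Gui, Barber and Ma [8] and Liang, Ren and Chen [10]. They show that tight long-run coverage at one level forces the conditional coverage probability to fluctuate. For $K=1$ and uniform scores, Theorem 4.1(a) is a version of their trade-off. Applying such a trade-off level by level bounds error times roughness below only by a constant. To our knowledge, the factor $K$, the exponent $2/3$ and the optimality of EG are new.

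Two ideas in Theorem 4.5 come from elsewhere. Steering a sample by feedback on its coefficients in an orthogonal basis appears in the online thinning of Dwivedi et al. [3], who use Haar functions and impose no smoothness. Passing from known to unknown distributions by a minimax or fixed-point argument is standard in the calibration literature [5, 13].

## 3 Setting

Let $K\ge1$, $T\ge2$, $n=K+1$ and $\alpha_i=i/n$. At round $t$, a *nested method*, possibly randomized, announces thresholds
$$B=q_{t,0}\ge q_{t,1}\ge\dots\ge q_{t,K}\ge q_{t,n}=0.$$
It then observes a score $s_t\in[0,B]$ and records $\mathrm{err}_{t,i}=\mathbf 1\{s_t>q_{t,i}\}$. Thresholds outside $[0,B]$ are understood to be clipped.

Let $\mathcal G_t$ contain everything known before $s_t$ is revealed, including the current thresholds. We assume that $1-s_t/B$ has a density $f_t$ on $[0,1]$ given $\mathcal G_t$. The scores are *$\Lambda$-Lipschitz* if every $f_t$ is $\Lambda$-Lipschitz. The density may change arbitrarily between rounds and may depend on the past. The case $\Lambda=0$ is that of independent uniform scores.

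For a vector indexed by the gaps $0,\dots,K$ or by the levels $1,\dots,K$, write $\|a\|^2=\frac1n\sum_i a_i^2$, with inner product $\langle\cdot,\cdot\rangle$. Write $a^-_i=a_{i-1}$ and $\nabla a=n(a-a^-)$.

**Coverage error.** Define
$$D_{t,i}=\sum_{s\le t}(\mathrm{err}_{s,i}-\alpha_i),\qquad E_t^2=\mathbb E\|D_t\|^2,\qquad \mathcal E^2=\max\Big\{E_T^2,\ \frac1T\sum_{t=1}^TE_{t-1}^2\Big\}.$$
The calibration error of [12] at level $i$ is $|D_{T,i}|/T$, so we call $E_T/T$ the calibration error. The quantity $\mathcal E$ also accounts for the errors before time $T$.

**Roughness.** Let $w_{t,j}=(q_{t,j}-q_{t,j+1})/B$ and $W_t=nw_t$. Thus $W_t$ lists the band widths relative to their average. Define
$$R_t^2=\mathbb E\|\nabla W_t\|^2,\qquad \mathcal R^2=\frac1T\sum_{t=1}^TR_t^2 .$$
Here $\|\nabla W_t\|^2$ is the discrete form of the smoothing-spline penalty $B^{-2}\int_0^1q_t''(\alpha)^2\,d\alpha$.

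The constants $c$, $C$ and those hidden in $O(\cdot)$ are universal. We write $x\sim y$ when $x/y\to1$. In limits, $K$ and the step size may depend on $T$.

## 4 Methods

We first give the lower bound and then compare three methods with it. The relevant rate is
$$\Psi(b)=\min\Big\{\frac Kb,\ \Big(\frac Tb\Big)^{1/3}\Big\}.$$
All proofs are in Appendix A.

### 4.1 Arbitrary Nested Methods

**Theorem 4.1.** *Run any nested method on any $\Lambda$-Lipschitz scores, and let $\widetilde{\mathcal R}=(1+4\Lambda)\mathcal R+\Lambda$.*

*(a) We have*
$$\mathcal E\,\widetilde{\mathcal R}+\frac{2n^2\mathcal E^2}{T}\ \ge\ \frac K2 .$$

*(b) If $b\ge\max\{\widetilde{\mathcal R},T^{-1/2}\}$, then $\mathcal E\ge\Psi(b)/44$. If also $K\ge12(b^2T)^{1/3}$, then*
$$\frac{E_T}{T}\ge\frac{1}{44\,b^{1/3}\,T^{2/3}}.$$

The theorem holds for each score process separately, even when the method knows its law and the horizon.

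For uniform scores and $K\mathcal E^2=o(T)$, part (a) reads
$$\mathcal E\,\mathcal R\ge(1-o(1))\,K/2. \tag{1}$$
Suppose in this case that the cumulative error stays bounded, as it does for a single quantile tracker. Then $\|W_t-W_t^-\|$ is bounded away from zero in root mean square. Neighbouring bands must differ by a fixed fraction of the average width, however large $K=o(T)$ is.

### 4.2 Exponentiated Gradient Descent

The EG method of [12] starts from $w_{1,j}=1/n$ and sets
$$\tilde w_{t+1,j}=w_{t,j}\exp\Big(-\eta B\sum_{1\le i\le j}(\alpha_i-\mathrm{err}_{t,i})\Big).$$
It then takes the Kullback–Leibler projection onto $\{w:w_j\ge\mu,\ \sum_jw_j=1\}$. The range $i\le j$ comes from the chain rule for $q_i=B\sum_{j\ge i}w_j$. It agrees with the verbal description in [12], although the displayed gradient there has the range reversed.

Put $\gamma=nB\eta$. Until the constraint $w_j\ge\mu$ binds,
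$$\nabla\log W_{t+1}=\gamma D_t. \tag{2}$$
So EG bends the quantile curve at each level in proportion to the error accumulated there. The proof of Theorem 4.1(a) applies the Cauchy–Schwarz inequality to $D_t$ and $\nabla W_{t+1}$, and (2) is nearly its equality case.

Define
$$\omega_k=2n\sin\frac{\pi k}{2n},\qquad V_t=\sum_{k=1}^K\frac{1-(1-\gamma/\omega_k^2)^{2t}}{\gamma\,(2-\gamma/\omega_k^2)} .$$

**Theorem 4.2.** *Suppose every $f_t$ is twice continuously differentiable with $|f_t'|,|f_t''|\le\Lambda$. Suppose also that $\mu\le1/(2n)$, $\gamma\ge1/T$, and*
$$\varepsilon:=\Lambda+\sqrt{\gamma\log^3(nT)}\le c$$
*for a sufficiently small universal $c>0$. Then EG satisfies*
$$\big|E_t-\sqrt{V_t}\big|\le C\big(\varepsilon\sqrt{V_t}+\Lambda/\gamma\big)\qquad(1\le t\le T),$$
$$\big|R_{t+1}-\gamma\sqrt{V_t}\big|\le C\big(\varepsilon\gamma\sqrt{V_t}+\Lambda\big)\qquad(1\le t<T).$$

No path length appears in these bounds.

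**Corollary 4.3.** *Assume the conditions of Theorem 4.2.*

*(a) Let $b^2=\gamma\min\{K,\sqrt{\gamma T}\}$. If $b\ge\Lambda$, then $\mathcal R\le Cb$ and $\mathcal E\le C\Psi(b)$.*

*For the remaining parts, take uniform scores and let $T\to\infty$ with $\varepsilon\to0$.*

*(b) If $\gamma T/K^2\to\infty$, then $K\mathcal E^2=o(T)$ and $\mathcal E\,\mathcal R\sim K/2$.*

*(c) If $\gamma T\to\infty$ and $\gamma T/K^2\to0$, then $E_T/T\sim(2\pi\gamma)^{-1/4}\,T^{-3/4}$.*

By (a) and Theorem 4.1, a nested method as smooth as EG can improve on this error bound by at most a constant factor. By (b), the constant in (1) is sharp.

Part (c) gives the true calibration rate of EG on uniform scores. The tracking bound of [12] suggests $\gamma=T^{-1/2}$, up to logarithms. For this step, and $K\gg T^{1/4}$ polynomial in $T$, the rate is $T^{-5/8}$. This is faster than the $T^{-1/4}$ implied by tracking, and slower than the $1/T$ available at one level.

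### 4.3 Projected Gradient Descent

PG adds $\eta(\mathrm{err}_{t,i}-\alpha_i)$ to each threshold and then projects onto the ordered vectors in $[0,B]^K$.

**Theorem 4.4.** *Run PG on uniform scores, starting from $q_{1,i}=B(1-\alpha_i)$. If $(\eta/B)K\log(nT)\to0$ and $(\eta/B)T\to\infty$, then*
$$\mathcal E\,\mathcal R\sim\frac K2\sqrt{\frac{K+2}{3}} .$$
*The same holds for MultiQT and for the projected quantile tracker of [12], with the same initial thresholds and step size.*

For the $99$ levels used in the inflation study of [12], the extra factor is about $5.8$.

### 4.4 A Matching Method under General Drift

Theorem 4.2 needs $\Lambda$ to be small. Another method shows that the lower bound is tight for every $\Lambda$.

**Theorem 4.5.** *Let $p\in(0,1]$, $\Lambda\ge0$ and $b>0$, with $b\ge6\Lambda/p^3$. There is a deterministic method with strictly ordered thresholds, depending on $p,\Lambda,b$ and $T$, such that*
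$$\mathcal R\le b,\qquad \mathcal E\le\frac Cp\big(\Psi(b)+\log^2(nT)\big)$$
*for all $\Lambda$-Lipschitz scores with $f_t\ge p$.*

For fixed $p$ and $\Lambda$, the minimax error under the constraint $\mathcal R\le b$ is therefore of order $\Psi(b)$, provided $b\ge\max\{6\Lambda/p^3,T^{-1/2}\}$ and $\Psi(b)\ge\log^2(nT)$.

## 5 Discussion

Smoothness across levels limits calibration, and for a fixed roughness budget the limit changes form near $K=T^{1/3}$. Below this point, the lower bound grows linearly with the number of levels. Above it, the finest imbalances are too small to be worth correcting, and the bound stops growing.

The results also give a precise sense in which the coupling of levels in EG helps. To first order, PG corrects imbalances of all frequencies at the same speed. EG corrects frequency $k$ at speed $\gamma/\omega_k^2$, roughly $\gamma/k^2$, which is the best choice when curvature is costly.

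Several questions remain open. Our analysis of EG covers only small steps and nearly uniform densities, so it does not include the moving-support experiment of [12]. The method of Theorem 4.5 is defined through an existence argument, and we prove no running-time or regret bound for it. We have not determined the trade-off when $\Psi(b)$ is below $\log^2(nT)$.

## A Proofs

**Labels.** Put $x_{t,i}=1-q_{t,i}/B$. Let $J_t$ be the index $j$ for which $1-s_t/B\in[x_{t,j},x_{t,j+1})$. Then $\mathrm{err}_{t,i}=\mathbf 1\{J_t<i\}$, so $D_t$ is a function of $J_1,\dots,J_t$.

Let $\rho_{t,j}=n\,\mathbb P(J_t=j\mid\mathcal G_t)$. With products taken coordinatewise,
$$\rho_t=W_t\bar f_t,\qquad \bar f_{t,j}=\int_0^1f_t(x_{t,j}+\theta w_{t,j})\,d\theta,$$
and hence
$$\nabla\rho_t=\bar f_t\nabla W_t+W_t^-\nabla\bar f_t. \tag{3}$$

**Frequencies.** For $1\le k\le K$, define
$$\varphi_k(j)=\sqrt2\cos\frac{\pi k(j+1/2)}{n},\qquad \psi_k(i)=\sqrt2\sin\frac{\pi ki}{n}.$$
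The vectors $1,\varphi_1,\dots,\varphi_K$ form an orthonormal basis on the gaps, and the $\psi_k$ form one on the levels. We have
$$\sum_k\varphi_k(j)^2=K,\qquad \nabla\varphi_k=-\omega_k\psi_k,\qquad 2k\le\omega_k\le\min\{\pi k,2n\}.$$

Let $Z_{t,k}=\sum_{s\le t}\varphi_k(J_s)$ and $D_{t,0}=D_{t,n}=0$. Since $D_{t,j+1}-D_{t,j}=\#\{s\le t:J_s=j\}-t/n$, summation by parts gives $Z_{t,k}=\omega_k\langle D_t,\psi_k\rangle$. Therefore
$$\|D_t\|^2=\sum_k\frac{Z_{t,k}^2}{\omega_k^2},\qquad \|\nabla a\|^2=\sum_k\omega_k^2\langle a,\varphi_k\rangle^2. \tag{4}$$
The variables $\xi_{t,k}=\varphi_k(J_t)-\langle\rho_t,\varphi_k\rangle$ are martingale differences bounded by $2\sqrt2$.

**Lemma A.1.** *For a $\Lambda$-Lipschitz density,*
$$|\bar f-1|\le\Lambda,\qquad |\nabla\bar f|\le\Lambda\max_jW_j,\qquad \|\nabla\rho\|\le(1+4\Lambda)\|\nabla W\|+\Lambda .$$

*Proof.* A continuous density on $[0,1]$ takes the value $1$, which gives the first bound. The arguments of $f$ in $\bar f_i$ and $\bar f_{i-1}$ differ by $(1-\theta)w_{i-1}+\theta w_i$, which gives the second.

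Since $W\ge0$ has mean one, $\|W^-\nabla\bar f\|\le\Lambda(\max_jW_j)^{3/2}$. Some coordinate of $W$ is at most one, so
$$(\max_jW_j)^{3/2}\le1+\sum_i\big|W_i^{3/2}-W_{i-1}^{3/2}\big|\le1+\tfrac32\big\langle\sqrt{W+W^-},|\nabla W|\big\rangle\le1+3\|\nabla W\|.$$
Now apply (3). ∎

### Proof of Theorem 4.1

By Lemma A.1 and Minkowski's inequality, $\frac1T\sum_t\mathbb E\|\nabla\rho_t\|^2\le\widetilde{\mathcal R}^2$.

**Step 1: All frequencies.** By (4) and Cauchy–Schwarz,
$$\mathbb E\Big[\sum_k(Z_{t,k}^2-Z_{t-1,k}^2)\,\Big|\,\mathcal G_t\Big]=K+2\sum_kZ_{t-1,k}\langle\rho_t,\varphi_k\rangle\ge K-2\|D_{t-1}\|\,\|\nabla\rho_t\|.$$
Sum over $t$, take expectations, and use $\sum_kZ_{T,k}^2\le4n^2\|D_T\|^2$. A second application of Cauchy–Schwarz gives $4n^2\mathcal E^2\ge KT-2T\mathcal E\widetilde{\mathcal R}$. This is (a).

**Step 2: Fine grids.** Suppose $K\ge12(b^2T)^{1/3}$, and let $m=\lceil2(b^2T)^{1/3}\rceil$. Since $b^2T\ge1$, we have $m\le3(b^2T)^{1/3}\le K/4$.

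Let $I$ consist of the $2m$ distinct indices $k$ and $2k$ with $m\le k<2m$. For $k\in I$ we have $2m\le\omega_k\le4\pi m$. With $u=\cos^2\theta$,
$$\cos^2\theta+\cos^22\theta=4u^2-3u+1\ge7/16.$$
Hence $\sum_{k\in I}\varphi_k(j)^2\ge7m/8$ for every $j$.

Let $d_t=(\langle\rho_t,\varphi_k\rangle)_{k\in I}$ and $N=(\sum_t\xi_{t,k})_{k\in I}$, so that $(Z_{T,k})_{k\in I}=N+\sum_td_t$. By (4), the Euclidean norm of $d_t$ is at most $\|\nabla\rho_t\|/(2m)$. Orthogonality of martingale differences and Cauchy–Schwarz give, respectively,
$$\mathbb E|N|^2\ge\frac{7mT}{8}-\frac{Tb^2}{4m^2},\qquad \mathbb E\Big|\sum_td_t\Big|^2\le\frac{T^2b^2}{4m^2}.$$
Using (4), the triangle inequality in $L^2$, and $m^3\ge8b^2T$, we obtain
$$4\pi mE_T\ge\sqrt{\frac{7mT}{8}}-\frac{Tb}{m}\ge\frac{\sqrt7-1}{\sqrt8}\sqrt{mT}\ge\frac{\sqrt{mT}}2 .$$
Thus $E_T\ge(T/b)^{1/3}/(8\pi\sqrt3)\ge(T/b)^{1/3}/44$.

**Step 3: Coarse grids.** Suppose $K<12(b^2T)^{1/3}$. One of the two terms on the left of (a) is at least $K/4$. If it is the first, then $\mathcal E\ge K/(4b)$. If it is the second, then $n\le2K$ gives
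$$\mathcal E^2\ge\frac{T}{32K}\ge\frac{(T/b)^{2/3}}{384}.$$
In both cases $\mathcal E\ge\Psi(b)/44$. ∎

### Linear feedback

The remaining proofs compare the labels with a linear system. Given gains $g_1,\dots,g_K\in[0,1]$, define
$$U_t=-\sum_kg_kZ_{t-1,k}\varphi_k,\qquad r_t=\rho_t-1-U_t,$$
$$Y_{t,k}=\sum_{s\le t}(1-g_k)^{t-s}\xi_{s,k},\qquad v_{t,k}=\sum_{s=0}^{t-1}(1-g_k)^{2s}\le\min\{t,1/g_k\}.$$
Since $Z_{t,k}=(1-g_k)Z_{t-1,k}+\langle r_t,\varphi_k\rangle+\xi_{t,k}$, we have
$$Z_{t,k}=Y_{t,k}+\sum_{s\le t}(1-g_k)^{t-s}\langle r_s,\varphi_k\rangle. \tag{5}$$

The conditional variance of $\xi_{t,k}$ is $\langle\rho_t,\varphi_k^2\rangle-\langle\rho_t,\varphi_k\rangle^2$. It always lies in $[0,2]$, and it is $1+O(\delta)$ when $\|\rho_t-1\|_\infty\le\delta\le1$. If the latter bound holds for all $t\le T$ outside an event of probability $O(\delta)$, then
$$\mathbb EY_{t,k}^2=(1+O(\delta))\,v_{t,k}. \tag{6}$$

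**Lemma A.2.** *Let $\Gamma=\sum_kg_k\ge1/T$ and $\delta=\sqrt{80\,\Gamma\log(nT)}\le1/2$. Let $\tau$ be the first $t$ with $\|U_t\|_\infty>\delta$. For any label process with $\rho_t=1+U_t$ whenever $t<\tau$,*
$$\mathbb P(\tau\le T)\le2(nT)^{-9},\qquad \mathbb EZ_{t,k}^2=(1+O(\delta))\,v_{t,k}\quad(t\le T).$$

*Proof.* By (5), on $\{t\le\tau\}$ the coordinate $U_{t,j}$ equals
$$-\sum_{s<t}\mathbf 1\{s<\tau\}\sum_kg_k(1-g_k)^{t-1-s}\varphi_k(j)\,\xi_{s,k}.$$
For fixed $t$ and $j$, this is a sum of martingale differences bounded by $4\Gamma$. The $\varphi_k$ are orthonormal, and $\rho_s\le3/2$ for $s<\tau$. The conditional variances therefore sum to at most $3\sum_kg_k^2v_{t-1,k}\le3\Gamma$.

For increments bounded by $L$ and total conditional variance at most $\sigma^2$, Freedman's inequality [6] bounds the two-sided tail at $\delta$ by $2\exp(-\delta^2/(2\sigma^2+2L\delta/3))$. Here this is at most $2e^{-\delta^2/(8\Gamma)}=2(nT)^{-10}$. A union bound over $t$ and $j$ gives the first claim.

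On $\{\tau>T\}$ we have $Z_{t,k}=Y_{t,k}$, and both are always bounded by $3T$. The second claim follows from (6), because $\delta\ge T^{-1/2}$ and $v_{t,k}\ge1$ for $t\ge1$. ∎

### Proof of Theorem 4.2

Take $g_k=\gamma/\omega_k^2$. Then $\nabla U_{t+1}=\gamma D_t$ and $V_t=\sum_kv_{t,k}/\omega_k^2$. By (2), $W_t$ is proportional to $e^{U_t}$ until the truncation binds. We compare $U_t$ with
$$\zeta_t=-\sum_kg_kY_{t-1,k}\varphi_k.$$

**Step 1: A good event.** Let $G$ be the event that $g_kY_{t,k}^2\le160\log(nT)$ for all $k$ and all $t\le T$. Azuma's inequality gives $\mathbb P(|Y_{t,k}|>y)\le2e^{-g_ky^2/16}$. Hence $\mathbb P(G^c)\le2(nT)^{-9}$.

**Step 2: Two norms.** Extend vectors on the gaps to the cycle $\mathbb Z_{2n}$ by $a_{-1-j}=a_j$. The mean squares of $a$ and $\nabla a$ on the cycle equal $\|a\|^2$ and $\|\nabla a\|^2$. For $-n<k\le n$, put
$$\hat a(k)=\frac1{2n}\sum_ja_je^{-\mathrm i\pi kj/n}.$$
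The vector $\varphi_k$ has only the frequencies $\pm k$, and $\nabla$ multiplies $|\hat a(k)|$ by $\omega_{|k|}$.

For a process $a=(a_t)$ on the cycle and a deterministic time $\ell$, define
$$a^*(k)=\max_{t\le\ell}\sup_G|\hat a_t(k)|,\qquad |a|_{1,\ell}=\sum_ka^*(k),\qquad |a|_{2,\ell}^2=\sum_k\max_{t\le\ell}\mathbb E\big[\mathbf 1_G|\hat a_t(k)|^2\big].$$
On $G$, the first norm bounds every coordinate of $a_t$ for $t\le\ell$. The second is at most $\|a^*\|_2$, where $\|\cdot\|_2$ is the unnormalized Euclidean norm.

Products become convolutions. Minkowski's and Young's inequalities therefore give
$$|ab|_{1,\ell}\le|a|_{1,\ell}|b|_{1,\ell},\qquad |ab|_{2,\ell}\le|a|_{1,\ell}|b|_{2,\ell},\qquad \|(ab)^*\|_2\le|a|_{1,\ell}\|b^*\|_2 .$$

By (5), each Fourier coefficient of $\zeta_{t+1}-U_{t+1}$ is a combination of the corresponding coefficients of $r_1,\dots,r_t$. The weights are deterministic and nonnegative, and their sum is at most one. Thus
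$$|U-\zeta|_{1,\ell+1}\le|r|_{1,\ell},\qquad |\nabla(U-\zeta)|_{2,\ell+1}\le|\nabla r|_{2,\ell}. \tag{7}$$
The definition of $G$ gives
$$|\zeta|_{1,T+1}\le C\sqrt{\gamma\log(nT)}\sum_k\omega_k^{-1}\le C\varepsilon. \tag{8}$$

**Step 3: The remainder.** Fix $\ell\le T$, and suppose $\beta:=|U|_{1,\ell}\le1/4$. Let $\kappa_t$ be the mean of the coordinates of $e^{U_t}$. Since $U_t$ has mean zero, on $G$ and for $t\le\ell$ we have
$$1\le\kappa_t\le1+\beta^2,\qquad e^{U_t}/\kappa_t\ge e^{-1/2}>n\mu.$$
By induction on $t$, the truncation does not bind, and $W_t=e^{U_t}/\kappa_t$.

It follows that $\nabla W=M\nabla U$, where $M=\kappa^{-1}\int_0^1e^{\theta U+(1-\theta)U^-}d\theta$. Expanding the exponentials in power series gives
$$|W|_{1,\ell}\le2,\qquad |W-1-U|_{1,\ell}\le C\beta^2,\qquad |M-1|_{1,\ell}\le C\beta .$$

Next consider the density, omitting the time index. The difference $\bar f_i-\bar f_{i-1}$ is the integral of $f'$ against a positive measure of mass $(w_{i-1}+w_i)/2$ on $[x_{i-1},x_{i+1}]$. Hence
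$$\nabla\bar f=h\,(W+W^-)/2,$$
where $h_i$ is a value of $f'$ on that interval for $1\le i\le K$. On the cycle, $h$ is odd and $h_0=h_n=0$.

We have $|h_i|\le\Lambda$, and $|h_{i+1}-h_i|\le\Lambda(w_{i-1}+w_i+w_{i+1})$ for $1\le i<K$. The total variation of $h$ around the cycle is therefore at most $10\Lambda$. Consequently $\omega_{|k|}|\hat h(k)|\le5\Lambda$, while $\hat h(0)=0$. This gives $\|h^*\|_2\le C\Lambda$, and then
$$\|(\nabla\bar f)^*\|_2\le C\Lambda,\qquad |\bar f-1|_{1,\ell}\le C\Lambda .$$
The last bound uses Lemma A.1 at frequency zero. At the other frequencies it uses Cauchy–Schwarz and $\sum_k\omega_k^{-2}\le C$.

Finally,
$$r=(W-1-U)+W(\bar f-1),\qquad \nabla r=(M\bar f-1)\nabla U+W^-\nabla\bar f .$$
Combining these estimates yields
$$|r|_{1,\ell}\le C(\beta^2+\Lambda),\qquad |\nabla r|_{2,\ell}\le C(\beta+\Lambda)|\nabla U|_{2,\ell}+C\Lambda. \tag{9}$$

**Step 4: Induction over time.** Let $\beta_\ell=|U|_{1,\ell}$, so that $\beta_1=0$. By (7)–(9), there is a universal $C_1$ such that $\beta_{\ell+1}\le C_1(\varepsilon+\beta_\ell^2)$ whenever $\beta_\ell\le1/4$. For $c$ small enough, induction gives $\beta_{T+1}\le2C_1\varepsilon\le1/4$.

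In particular, $\|\rho_t-1\|_\infty\le C\varepsilon$ on $G$. Since $\varepsilon\ge T^{-1/2}$, we also have $\mathbb P(G^c)\le\varepsilon$. So (6) applies, and
$$\mathbb E\|\nabla\zeta_{t+1}\|^2=(1+O(\varepsilon))\gamma^2V_t,\qquad |\nabla\zeta|_{2,t+1}\le C\gamma\sqrt{V_t}. \tag{10}$$
The second bound uses the fact that $v_{t,k}$ increases with $t$.

**Step 5: Conclusion.** Let $d=|\nabla(U-\zeta)|_{2,t+1}$, which is finite. By (7), (9) and (10),
$$d\le C\varepsilon\big(d+\gamma\sqrt{V_t}\big)+C\Lambda .$$
For $c$ small enough, this gives $d\le C(\varepsilon\gamma\sqrt{V_t}+\Lambda)$. By Parseval's identity,
$$\mathbb E\big[\mathbf 1_G\|\gamma D_t-\nabla\zeta_{t+1}\|^2\big]\le d^2.$$
On $G$ we also have $\nabla W_{t+1}=(1+O(\varepsilon))\gamma D_t$ coordinatewise, for $t<T$.

On every outcome, $\|\gamma D_t\|$ and $\|\nabla\zeta_{t+1}\|$ are at most $CT$, and $\|\nabla W_{t+1}\|\le n^2$. The event $G^c$ therefore contributes $O(T^{-3})$ to each of their $L^2$ norms. This is absorbed in the error term, because $V_t\ge\omega_1^{-2}$ gives $\varepsilon\gamma\sqrt{V_t}\ge T^{-3/2}/\pi$. Both claims now follow from (10) and the triangle inequality. ∎

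### Proof of Corollary 4.3

For $t\le T$, the $k$th term of $\gamma V_t$ is at most $\min\{1,\gamma T/(2k^2)\}$.

(a) Let $m=\min\{K,\sqrt{\gamma T}\}$, so that $b^2=\gamma m$ and $V_t\le Cm/\gamma$. Theorem 4.2 gives $\mathcal R\le Cb$ and $\mathcal E\le C\sqrt{m/\gamma}$. Since $K\ge m$ and $T\ge m^2/\gamma$, we have $\Psi(b)\ge\sqrt{m/\gamma}$.

(b) All gains lie between $\gamma/(4n^2)$ and $\gamma/4$. Hence $V_t\le(1+o(1))K/(2\gamma)$ for all $t$. For any fixed $\theta>0$, asymptotic equality holds uniformly over $\theta T\le t\le T$. It follows that $\mathcal E^2\sim K/(2\gamma)$ and $\mathcal R^2\sim\gamma K/2$, which gives both claims.

(c) Put $k=\lceil x\sqrt{\gamma T}\rceil$. For fixed $x>0$ we have $k/n\to0$, so $\omega_k\sim\pi k$. Dominated convergence gives
$$\frac{\gamma V_T}{\sqrt{\gamma T}}\to\frac12\int_0^\infty\big(1-e^{-2/(\pi x)^2}\big)\,dx=\frac1{\sqrt{2\pi}} .$$
Thus $E_T\sim\sqrt{V_T}\sim(T/(2\pi\gamma))^{1/4}$. ∎

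### Proof of Theorem 4.4

Let $g=\eta/B$. Until a projection acts, all three methods have $x_{t,i}=\alpha_i-gD_{t-1,i}$. Equivalently, $W_t=1+U_t$ with $g_k=g$ for all $k$. No projection acts while these gaps are positive. So Lemma A.2 applies, with $\delta\to0$.

Since $g\to0$ and $gT\to\infty$, both $v_{T,k}$ and $\frac1T\sum_tv_{t-1,k}$ are asymptotic to $1/(2g)$. We use the trigonometric identities
$$\sum_k\omega_k^{-2}=\frac{n^2-1}{6n^2},\qquad \sum_k\omega_k^2=2n^2K .$$
Together with (4), they give
$$\mathcal E^2\sim\frac{n^2-1}{12gn^2},\qquad \mathcal R^2\sim gn^2K .$$
In the second formula, replacing $\nabla W_t$ by $\nabla U_t$ on $\{\tau\le T\}$ costs $O(n^4T^2(nT)^{-9})$, which is negligible. Multiplying the two formulas gives $\mathcal E^2\mathcal R^2\sim K^2(K+2)/12$. ∎

### Proof of Theorem 4.5

Let $A=(C_2/p)(\Psi(b)+\log^2(nT))$, where $C_2\ge1$ is a large universal constant. Then
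$$\min\{K/A,\ T/A^3\}\le pb/C_2.$$
The constants $C$ below do not depend on $C_2$.

**Step 1: An ideal label process.** We construct a law for the labels. Its normalized conditional probabilities $\rho_t^\circ$ are functions of $J_1,\dots,J_{t-1}$ with values in $[1/2,3/2]$, and they satisfy
$$\mathbb E^\circ\|D_t\|^2\le CA^2,\qquad \mathbb E^\circ\|\nabla\rho_t^\circ\|^2\le C(pb/C_2)^2\qquad(t\le T). \tag{11}$$

If $A^2>T$, take $\rho_t^\circ=1$. Otherwise let $m=\min\{K,\lceil T/A^2\rceil\}$ and $L_k=1+\log(m/k)$, and set
$$g_k=\frac{L_k^2}{A^2k}\quad(k\le m),\qquad g_k=0\quad(k>m).$$
Then $1/T\le\Gamma\le(1+\log m)^3/A^2$. For $C_2$ large enough, the quantity $\delta$ of Lemma A.2 is at most $1/2$.

Put $\rho_t^\circ=1+U_t$ for $t<\tau$, and $\rho_t^\circ=1$ for $t\ge\tau$. By that lemma and (4),
$$\mathbb E^\circ\|D_t\|^2\le CA^2\sum_{k\le m}\frac1{kL_k^2}+C\sum_{m<k\le K}\frac T{k^2}\le CA^2,$$
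$$\mathbb E^\circ\|\nabla\rho_t^\circ\|^2\le\mathbb E^\circ\|\nabla U_t\|^2\le\frac C{A^2}\sum_{k\le m}kL_k^2\le\frac{Cm^2}{A^2}.$$
In the first line, the indices $m2^{-i-1}<k\le m2^{-i}$ contribute $O((1+i)^{-2})$ to the first sum. Since $m/A\le2\min\{K/A,T/A^3\}$, we obtain (11).

**Step 2: A value function.** Give each label sequence the cost
$$Q=\frac1{A^2}\Big(\|D_T\|^2+\frac1T\sum_t\|D_{t-1}\|^2\Big)+\Big(\frac{C_2}{pb}\Big)^2\frac1T\sum_t\|\nabla\rho_t^\circ\|^2 .$$
Let $H_t(J_1,\dots,J_t)=\mathbb E^\circ[Q\mid J_1,\dots,J_t]$. This is defined for every sequence, because $\rho^\circ\ge1/2$. By (11), $H_0\le C$.

**Step 3: Choosing the thresholds.** Let $\mathcal F$ be the set of $\Lambda$-Lipschitz densities on $[0,1]$ that are bounded below by $p$. It is nonempty, convex and compact in the uniform norm.

Fix $t$ and the past labels. For $h\in\mathcal F$, define $x_i(h)$ by $\int_0^{x_i(h)}h=\frac1n\sum_{j<i}\rho^\circ_{t,j}$, and put
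$$\Phi(f,h)=\sum_{j=0}^KH_t(J_1,\dots,J_{t-1},j)\int_{x_j(h)}^{x_{j+1}(h)}f .$$
This function is linear in $f$. It is continuous in $h$, because $h\ge p$. Moreover, $\Phi(f,f)=H_{t-1}$ for every $f\in\mathcal F$.

We use Ky Fan's inequality [4] in the following form. If $\mathcal F$ is a nonempty compact convex subset of a normed space, and $\Phi$ is concave in its first argument and continuous in its second, then some $h\in\mathcal F$ satisfies
$$\sup_f\Phi(f,h)\le\sup_f\Phi(f,f).$$
The method selects such an $h$ and announces $q_{t,i}=B(1-x_i(h))$. These thresholds are strictly ordered.

**Step 4: Conclusion.** For any score process with $f_t\in\mathcal F$,
$$\mathbb E[H_t\mid\mathcal G_t]=\Phi(f_t,h)\le H_{t-1}.$$
Hence $\mathbb EQ\le H_0\le C$. In particular, $\mathcal E\le CA$.

By construction, $\rho_t^\circ=W_t\bar h$, where $\bar h\ge p$ lists the averages of $h$ over the gaps. So $W_t\le3/(2p)$. Equation (3) and Lemma A.1, applied to $h$, give
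$$\|\nabla W_t\|\le\frac{\|\nabla\rho_t^\circ\|}{p}+\frac{3\Lambda}{p^3}.$$
Together with $\mathbb EQ\le C$, this yields $\mathcal R\le Cb/C_2+b/2$. This is at most $b$ once $C_2$ is large enough. ∎
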